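\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\LARGE \bf A Short Regret Proof for Collaborative\\ Multi-agent Stochastic Linear Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the regret bound of Moradipari, Ghavamzadeh and Alizadeh for MA-LinUCB, an algorithm with which $N$ agents on a graph learn the best action for the average of their reward parameters. Earlier arguments bound the consensus error path by path and work on an event where all confidence regions are valid at all times. We need neither step. The regularizer absorbs the consensus error, one Gaussian integral bounds the expected cost of an invalid region, and Markov's inequality finishes the proof. We keep the original confidence radius, allow unbounded rewards, and obtain a slightly smaller bound. The original statement needs three corrections: the action is held during communication, the noise is independent across agents, and the dimension is at least two. We show that it is false if any one of them is dropped.
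\end{abstract}

\section{Introduction}

The regret of an optimistic linear bandit algorithm is usually bounded in two stages. One first shows that, with high probability, every confidence region contains the unknown parameter. One then adds up the widths of the regions. On a network the first stage is harder, since each agent has its own region, built from inexact averages of the rewards.

In this work, we revisit the MA-LinUCB algorithm of Moradipari, Ghavamzadeh and Alizadeh \cite{mga}. Their main result \cite[Theorem IV.2]{mga} bounds its regret with probability $1-\delta$. We prove this bound without constructing an event on which the regions are all valid. The proof rests on two observations. First, the squared errors in the consensus weights have a small sum over the whole run, so the regularizer pays for both the bias and the extra variance that they cause. Second, an invalid region can be costly only when some direction is poorly explored. In that case the Gram matrix has a small determinant, which makes a large error correspondingly unlikely.

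Our contributions are the following. We prove the bound of \cite{mga}, with its radius and its constants, from elementary linear algebra, a Gaussian integral and Markov's inequality. The proof has no stopping time or maximal inequality, no union bound, no bound on the observed rewards, and no separate estimate for the communication rounds. We also identify three conditions without which the bound is false. They are stated in Section~\ref{sec:setting}, and the counterexamples are in Section~\ref{sec:counter}.

\subsection{Related work}

\textbf{Linear Bandits.} The standard analysis \cite{aps} combines a time-uniform self-normalized inequality with the elliptical potential argument \cite{dhk,aps}. We reproduce the latter in \eqref{eq:potential}. From the former we keep only the Gaussian integral at a fixed time, which is the method of mixtures \cite{pkl,aps}. Our Cauchy--Schwarz bound on the bias is a variant of one used for misspecified models \cite{zanette}. Charging regret to the expected violation of a confidence bound is familiar from Bayesian analyses \cite{rvr} and from finite-armed bandits \cite[Chapter 9]{ls}. The recent work \cite{yahmed} shows that LinUCB can succeed without valid confidence sets when the action set is curved. Our mechanism is different and applies to any compact action set.

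\textbf{Multi-agent Stochastic Bandits.} The consensus procedure and its Chebyshev estimate come from \cite{mkr}; see also \cite{scaman}. We include the short proof in Lemma~\ref{lem:weights}. The arXiv version of \cite{mga} only outlines its regret analysis. The closest written proofs we know are those of \cite{aoml,aml}, for constrained versions of the algorithm. Both import the consensus lemma of \cite{mkr}, the self-normalized machinery of \cite{aps}, and a single-agent regret or potential bound. Like \cite{mga}, both use that the vector of observed rewards has norm at most $N$, which need not hold under sub-Gaussian noise. In addition, \cite{aoml} applies the accuracy $1/s$ of episode $s$ to all earlier episodes, and \cite{aml} enlarges the radius, replacing $\delta$ by $\delta/(2N)$, in order to take a union bound over agents. Our proof uses none of these steps.

\textbf{Notation.} We write $\|x\|$ for the Euclidean norm, $\|x\|_A=(x^\top Ax)^{1/2}$, $y_+=\max(y,0)$, and $\one$ for the all-ones vector. For a positive definite $d\times d$ matrix $A$ we use the rank-one update formula and the AM--GM inequality:
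\begin{equation}\label{eq:det}
\begin{gathered}
\det(A+xx^\top)=(1+\|x\|_{A^{-1}}^2)\det A,\\
\det A\le(\operatorname{tr}A/d)^d .
\end{gathered}
\end{equation}

\section{Problem Setting}\label{sec:setting}

\textbf{Local and Global Bandit Problems.} There are $N\ge2$ agents and a compact action set $\mathcal D\subset\mathbb R^d$. Agent $i$ has an unknown parameter $\theta_\star^i$. The network is judged by $\mu_\star=\frac1N\sum_i\theta_\star^i$, and $x_\star$ denotes a maximizer of $\ip{x}{\mu_\star}$ over $\mathcal D$. Rounds are grouped into episodes. In episode $s$ all agents play a common action $x_s$, and agent $i$ records one reward
\[
r_s^i=\ip{x_s}{\theta_\star^i}+\xi_s^i .
\]
If $s(t)$ is the episode containing round $t$, the regret is
\begin{equation}\label{eq:regret}
R(T)=\sum_{t=1}^T\ip{x_\star-x_{s(t)}}{\mu_\star}.
\end{equation}

\textbf{Network Structure.} Messages are weighted by a symmetric, doubly stochastic matrix $W$ supported on the communication graph. The largest absolute value of an eigenvalue of $W$ on $\one^\perp$ is $\rho=|\lambda_2|\in(0,1)$.\footnote{The schedule of \cite{mga} presupposes $\rho>0$. If $\rho=0$, everything below holds with $g=0$, $q=1$ and $P_s=W$.}

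\begin{assumption}\label{ass:noise}
Given the history up to and including the choice of $x_s$, the variables $\xi_s^1,\dots,\xi_s^N$ are independent, and each has moment generating function at most $e^{\alpha^2R^2/2}$ at every $\alpha\in\mathbb R$. Here $R>0$.
\end{assumption}

\begin{assumption}\label{ass:bounded}
For some $S,L>0$, we have $\|\theta_\star^i\|\le S$ for all $i$ and $\|x\|\le L$ for all $x\in\mathcal D$.
\end{assumption}

\textbf{Three Corrections.} The following points differ from the wording of \cite{mga}. By Section~\ref{sec:counter}, its theorem fails without each of them.
\begin{enumerate}
\item[(a)] In \eqref{eq:regret} the action stays in force while the agents communicate, as in \cite{aoml,aml}. The regret formula of \cite{mga} also has an action in every round, but its text describes these rounds as earning nothing.
\item[(b)] The noise is independent across agents. This is not stated in \cite{mga}, although the factor $R/\sqrt N$ in the radius relies on it.
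\item[(c)] We assume $d\ge2$. A one-dimensional problem can be padded with a zero coordinate, which replaces $d$ by $2$ in the radius and in the bound.
\end{enumerate}

\section{Algorithm Description}

We recall MA-LinUCB. Its inputs are $\delta\in(0,1)$ and a regularizer $\lambda>0$. Put
\[
\sigma=\frac R{\sqrt N},\qquad \kappa=\frac{L^2}{\lambda},\qquad
g(s)=\frac{\log(2Ns)}{\sqrt{2\log(1/\rho)}} .
\]

\textbf{Exploration-exploitation Phase.} When episode $s$ begins, agent $i$ holds estimates $y_k^i$ of the average reward in the episodes $k<s$, and forms
\[
V_s=\lambda I+\sum_{k<s}x_kx_k^\top,\qquad
\hat\mu_s^i=V_s^{-1}\sum_{k<s}x_ky_k^i .
\]
Its confidence region is $\{v:\|v-\hat\mu_s^i\|_{V_s}\le\beta_s\}$, where, as in \cite[Theorem IV.1]{mga},
\[
\beta_s=\sigma b_s+\sqrt\lambda S+\frac L{\sqrt\lambda},\qquad
b_s=\sqrt{d\log\frac{1+s\kappa}{\delta}} .
\]
The coordinator, which receives no feedback, draws an agent $a(s)$ independently of the past. Any distribution is allowed. This agent chooses the action with the largest reward over its region, with ties broken measurably:
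\begin{equation}\label{eq:ucb}
x_s\in\arg\max_{x\in\mathcal D}\ \ip{x}{\hat\mu_s^{a(s)}}+\beta_s\|x\|_{V_s^{-1}} .
\end{equation}

\textbf{Communication Phase.} The agents then run $q=q(s)=\lceil g(s)\rceil$ steps of the accelerated consensus procedure of \cite{mkr}. This is the three-term recursion for the Chebyshev polynomial $C_q$ of the first kind, and its output is
\[
y_s^i=(P_sr_s)_i,\qquad P_s=\frac{C_q(W/\rho)}{C_q(1/\rho)} .
\]
An episode lasts $q(s)$ rounds in the pseudo-code of \cite{mga}, and $q(s)+1$ rounds if the initial play is counted separately. Our proof covers both conventions.

The next lemma contains everything we use about the network.

\begin{lemma}\label{lem:weights}
Fix an agent $i$. Let $p_s$ be the $i$-th row of $P_s$, and let $c_s=N\|p_s-\one/N\|^2$. Then
\[
\ip{p_s}{\one}=1,\qquad N\|p_s\|^2=1+c_s,\qquad \sum_{s\ge1}c_s\le\frac5{12}.
\]
\end{lemma}

\begin{proof}
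The matrix $P_s$ is symmetric and fixes $\one$, which gives the two identities. Write $1/\rho=\cosh\alpha$ with $\alpha>0$. Since $\cosh\alpha\le e^{\alpha^2/2}$, we have $\alpha\ge\sqrt{2\log(1/\rho)}$, so
\[
C_q(1/\rho)=\cosh(q\alpha)\ge e^{q\alpha}/2\ge Ns .
\]
As $|C_q|\le1$ on $[-1,1]$, the norm of $P_s$ on $\one^\perp$ is at most $1/(Ns)$. Now $p_s-\one/N=P_s(e_i-\one/N)$, where $e_i$ is the $i$-th unit vector. Hence $c_s\le(N-1)/(Ns)^2\le1/(4s^2)$. Finally, $\pi^2/24<5/12$.
\end{proof}

\section{Regret Analysis}

We measure how far an agent's region is from being valid, and the largest width that an action can have, by
\[
X_s^i=\big(\|\hat\mu_s^i-\mu_\star\|_{V_s}-\beta_s\big)_+,\quad
\omega_s=\max_{\|x\|\le L}\|x\|_{V_s^{-1}} .
\]
The first theorem takes the place of the usual confidence theorem. It concerns one agent in one episode.

\begin{theorem}\label{thm:overshoot}
Suppose that Assumptions \ref{ass:noise} and \ref{ass:bounded} hold, $d\ge2$, and $\lambda\ge L^2$. Then, for every $i$ and $s$,
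\[
\E\big[X_s^i\,\omega_s\big]\le\frac{3\sigma\delta}{2\sqrt s}.
\]
\end{theorem}

The second theorem is the regret bound.

\begin{theorem}\label{thm:regret}
Under the same hypotheses, fix $T\ge1$. Let $n=s(T)$, let $\beta=\beta_n$ be the radius in round $T$, and put
\[
h=1+g(T),\quad T'=\frac T{1+g(1)},\quad \Gamma=d\log\Big(1+\frac{\kappa T'}d\Big).
\]
With probability at least $1-\delta$,
\begin{equation}\label{eq:main}
R(T)\le4\beta\sqrt{2hT\,\Gamma}.
\end{equation}
\end{theorem}

\begin{remark}
The bound of \cite[Theorem IV.2]{mga} is
\begin{equation}\label{eq:source}
R(T)\le4\beta\sqrt{2T'\Gamma}\,\big(1+g(T)\big)+g(T).
\end{equation}
It follows from \eqref{eq:main} because $T\le hT'$, and its last term is not needed. Neither are the further hypotheses $\lambda\ge1$ and $|\ip{x}{\mu_\star}|\le1$ of \cite{mga}.
\end{remark}

\subsection{Proof of Theorem \ref{thm:overshoot}}

Fix $i$ and $s$, and drop them from $V_s$, $\hat\mu_s^i$, $b_s$, $X_s^i$ and $\omega_s$. Sums over $k$ run over $k<s$, and $p_k,c_k$ are as in Lemma~\ref{lem:weights}. Note that $\kappa\le1$. Since the entries of $p_k$ sum to one,
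\[
y_k^i=\ip{x_k}{\mu_\star}+m_k+\ip{p_k}{\xi_k},
\]
where $m_k=\sum_j(p_{kj}-1/N)\ip{x_k}{\theta_\star^j-\mu_\star}$. Therefore, with $z=\sigma^{-1}\sum_kx_k\ip{p_k}{\xi_k}$,
\begin{equation}\label{eq:decomp}
V(\hat\mu-\mu_\star)=\Big(\sum_km_kx_k-\lambda\mu_\star\Big)+\sigma z .
\end{equation}

\textbf{The bias.} We have $\frac1N\sum_j\|\theta_\star^j-\mu_\star\|^2\le S^2-\|\mu_\star\|^2$. By Cauchy--Schwarz, $m_k^2\le c_kL^2(S^2-\|\mu_\star\|^2)$, and so $\sum_km_k^2+\lambda\|\mu_\star\|^2\le\lambda S^2$. Since $\|v\|_V^2=\sum_k\ip{v}{x_k}^2+\lambda\|v\|^2$, Cauchy--Schwarz also gives
\[
\Big\langle v,\sum_km_kx_k-\lambda\mu_\star\Big\rangle\le\sqrt\lambda S\,\|v\|_V
\]
for every $v$. Put $G=\|z\|_{V^{-1}}$. Then \eqref{eq:decomp} yields $\|\hat\mu-\mu_\star\|_V\le\sqrt\lambda S+\sigma G$, and hence
\begin{equation}\label{eq:X}
X\le\sigma(G-b)_+\le\sigma e^{(G^2-b^2-1)/2}.
\end{equation}
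The last step uses $y\le e^{(y^2-1)/2}$ and, for $G\ge b$, the inequality $(G-b)^2\le G^2-b^2$.

\textbf{The noise.} By Assumption~\ref{ass:noise}, $\ip{p_k}{\xi_k}/\sigma$ is conditionally sub-Gaussian with variance proxy $N\|p_k\|^2=1+c_k$. Conditioning on one episode at a time, we get for each fixed $v\in\mathbb R^d$
\[
\E\exp\Big(\ip vz-\frac12\sum_k(1+c_k)\ip v{x_k}^2\Big)\le1 .
\]
By Lemma~\ref{lem:weights}, the sum in the exponent is at most $\|v\|_V^2-\nu\|v\|^2$, where $\nu=\lambda-\frac5{12}L^2>0$. Thus
\[
\E\exp\big(\ip vz-\tfrac12\|v\|_V^2\big)\le\exp\big(-\tfrac\nu2\|v\|^2\big).
\]
Integrate both sides over $v\in\mathbb R^d$, using Tonelli's theorem and completing the square. The result is
\begin{equation}\label{eq:M}
\E M\le1,\qquad\text{where } M=e^{G^2/2}\sqrt{\nu^d/\det V}.
\end{equation}

\textbf{The width.} Let $x$ attain the maximum defining $\omega$, and apply \eqref{eq:det} to $V+\frac s6xx^\top$, as though $x$ had been played $s/6$ more times. This matrix has trace at most $d\lambda+\frac{7s-6}6L^2$. Since $d\ge2$,
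\begin{equation}\label{eq:width}
\begin{aligned}
\Big(1+\frac s6\omega^2\Big)\det V&\le\Big(\lambda+\frac{7s-6}{12}L^2\Big)^d\\
&\le\nu^d(1+s\kappa)^d\le\nu^d\delta^2e^{b^2}.
\end{aligned}
\end{equation}
The second inequality holds because $\kappa\le1$ gives $\nu(1+s\kappa)\ge\lambda+sL^2-\frac5{12}(1+s)L^2$. The third holds because $(1+s\kappa)^d=\delta^de^{b^2}$.

Multiplying \eqref{eq:X} by the bound on $\omega$ from \eqref{eq:width}, we obtain
\[
X\omega\le\sigma\delta\sqrt{\frac6{es}}\;M .
\]
The theorem follows from \eqref{eq:M} and $\sqrt{6/e}<3/2$.\hfill$\square$

\begin{remark}
The confidence statement for a given agent and episode \cite[Theorem IV.1]{mga} also follows. If $X>0$, then $G>b$, so $M>1/\delta$ by \eqref{eq:width}. By \eqref{eq:M}, this has probability at most $\delta$. The term $L/\sqrt\lambda$ of the radius is never used.
\end{remark}

\subsection{Proof of Theorem \ref{thm:regret}}

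\textbf{One episode.} Write $X_s=X_s^{a(s)}$, $w_s=\|x_s\|_{V_s^{-1}}$ and $w_s^\star=\|x_\star\|_{V_s^{-1}}$. By \eqref{eq:ucb} and $\|\hat\mu_s^{a(s)}-\mu_\star\|_{V_s}\le\beta_s+X_s$, for $s\le n$ we have
\begin{align*}
\ip{x_\star-x_s}{\mu_\star}&\le\beta_s(w_s-w_s^\star)+(\beta_s+X_s)(w_s+w_s^\star)\\
&\le2\beta w_s+2X_s\omega_s .
\end{align*}
This holds whether or not the region is valid.

\textbf{Summation.} Let $\ell_s$ be the number of rounds $t\le T$ in episode $s$. These numbers are deterministic, they sum to $T$, and $\ell_s\le g(T)+2\le2h$. We have shown that
\[
R(T)\le2\beta\sum_{s\le n}\ell_sw_s+Z,\qquad Z=2\sum_{s\le n}\ell_sX_s\omega_s .
\]
Since $w_s^2\le\kappa\le1$, and $y\le\frac32\log(1+y)$ on $[0,1]$, \eqref{eq:det} gives
\begin{equation}\label{eq:potential}
\sum_{s\le n}w_s^2\le\frac32\log\frac{\det V_{n+1}}{\lambda^d}\le\frac{3d}2\log\Big(1+\frac{\kappa n}d\Big).
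\end{equation}
Since $a(s)$ is independent of the past, Theorem~\ref{thm:overshoot} applies to $X_s$. Using $s(t)\ge t/(2h)$,
\[
\E Z\le3\sigma\delta\sum_{t\le T}s(t)^{-1/2}\le6\sigma\delta\sqrt{2hT}.
\]
We apply Markov's inequality to $Z$, and Cauchy--Schwarz with $\sum_s\ell_s^2\le2hT$ to the first sum. With probability at least $1-\delta$,
\begin{equation}\label{eq:raw}
R(T)\le\sqrt{2hT}\,\Big(\beta\sqrt{6d\log(1+\kappa n/d)}+6\sigma\Big).
\end{equation}

\textbf{The constants.} It remains to put the bound in the form \eqref{eq:main}. If $\kappa T\le8h\Gamma$, the trivial estimate suffices:
\[
R(T)\le2LST\le2\beta\sqrt\kappa\,T\le4\beta\sqrt{2hT\Gamma}.
\]
Otherwise, put $u=\kappa T'/d$. From $T'\ge T/h$ we get $u>8\log(1+u)$, which forces $u>20$ and $\Gamma>2\log21>6$. We bound the two terms of \eqref{eq:raw} in turn.
\begin{itemize}
\item A full episode has at least $\max\{1,g(1)\}$ rounds, so $n\le2T'+1$. Hence $1+\kappa n/d\le2(1+u)\le(1+u)^{3/2}$, and the first term is at most $3\beta\sqrt\Gamma$.
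\item We have $\kappa n\ge\kappa T/(2h)>4\Gamma>24$, so $b_n^2>2\log25>6$. Hence $6\sigma\le\sqrt6\,\beta\le\beta\sqrt\Gamma$.
\end{itemize}
Their sum is at most $4\beta\sqrt\Gamma$, which proves \eqref{eq:main}.\hfill$\square$

\section{Necessity of the Corrections}\label{sec:counter}

This section is not used in the proof. It shows that \eqref{eq:source} fails when one of (a), (b), (c) is dropped. In all the examples $\theta_\star^i=e_1$ for every $i$, $R=S=L=\lambda=1$, and $W$ is any fixed admissible matrix. All the hypotheses stated in \cite{mga} are then satisfied.

\textbf{Idle Communication Rounds.} Let $\mathcal D=\{e_1\}$, and suppose that only one round per episode earns a reward. Since $q(s)\to\infty$, there are $n=o(T)$ episodes. The regret is $T-n$, while the right side of \eqref{eq:source} is $O(\sqrt T\log^2T)$ for fixed $\delta$.

\textbf{Dependent Noise and Dimension One.} Let $\mathcal D=\{0,e_1\}$. To violate only (b), take $N=d\ge2$ and give all agents the same standard normal noise, drawn afresh in each episode. To violate only (c), take $d=1$, $N=2$, and independent standard normal noises. In both cases the average noise $\bar\xi_s$ is normal with variance $d\sigma^2$ and is independent of $\xi_s-\bar\xi_s\one$.

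Let $\delta\to0$, and put
\[
T=\lceil\log^2(1/\delta)\rceil,\qquad B=\sigma\sqrt{d\log(1/\delta)} .
\]
Then $\beta_s=(1+o(1))B$ uniformly in $s\le T$, and the right side of \eqref{eq:source} is $O(T^{3/4}\log^{3/2}T)=o(T)$. Consider the event that
\[
|\bar\xi_s+0.9B|\le1,\quad \|\xi_s-\bar\xi_s\one\|\le1\qquad(s=1,2).
\]
Its probability is $\delta^{0.81+o(1)}$, which exceeds $\delta$ for small $\delta$.

Suppose that $e_1$ has been played in $m$ episodes, and let $Y$ be the sum of the selected agent's estimates $y_k^i$ over those episodes. Rule \eqref{eq:ucb} chooses $e_1$ if $Y+\beta_s\sqrt{1+m}>0$, and chooses $0$ if this quantity is negative. In particular, $e_1$ is played in episode $1$. On the event above, $y_s^i=-0.9B+O(1)$ for every $i$ and $s=1,2$, because $P_s$ fixes $\one$ and contracts $\one^\perp$. Since $0.9<\sqrt2$, the action $e_1$ is played again in episode $2$. Since $1.8>\sqrt3$, every agent then chooses $0$, which leaves all the estimates unchanged, and this continues until round $T$. Thus $R(T)=T-O(1)$ with probability greater than $\delta$, contradicting \eqref{eq:source}.

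\section{Conclusion}

We proved the regret bound of MA-LinUCB, under three necessary corrections, from a single fixed-time moment bound. The network enters the estimation error only through the inequality $\sum_sc_s\le5/12$. The same argument therefore applies to any deterministic linear averaging scheme whose weights sum to one and satisfy this inequality. It would be interesting to know whether the approach also removes the union bound over agents in the constrained problems of \cite{aoml,aml}, where an invalid region can violate a constraint as well as add regret.

\begin{thebibliography}{99}

\bibitem{mga} A.~Moradipari, M.~Ghavamzadeh, and M.~Alizadeh, ``Collaborative multi-agent stochastic linear bandits,'' arXiv:2205.06331, 2022.

\bibitem{aps} Y.~Abbasi-Yadkori, D.~P\'al, and C.~Szepesv\'ari, ``Improved algorithms for linear stochastic bandits,'' in \emph{Advances in Neural Information Processing Systems}, 2011.

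\bibitem{dhk} V.~Dani, T.~P. Hayes, and S.~M. Kakade, ``Stochastic linear optimization under bandit feedback,'' in \emph{Conference on Learning Theory}, 2008.

\bibitem{pkl} V.~H. de~la Pe\~na, M.~J. Klass, and T.~L. Lai, ``Self-normalized processes: exponential inequalities, moment bounds and iterated logarithm laws,'' \emph{Annals of Probability}, vol.~32, 2004.

\bibitem{zanette} A.~Zanette, A.~Lazaric, M.~Kochenderfer, and E.~Brunskill, ``Learning near optimal policies with low inherent Bellman error,'' in \emph{International Conference on Machine Learning}, 2020.

\bibitem{rvr} D.~Russo and B.~Van~Roy, ``Learning to optimize via posterior sampling,'' \emph{Mathematics of Operations Research}, vol.~39, 2014.

\bibitem{ls} T.~Lattimore and C.~Szepesv\'ari, \emph{Bandit Algorithms}. Cambridge University Press, 2020.

\bibitem{yahmed} A.~Ben~Yahmed, M.~Abeille, D.~Janz, and C.~Calauz\`enes, ``Does LinUCB need valid confidence sets?'' arXiv:2611.04641, 2026.

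\bibitem{mkr} D.~Mart\'inez-Rubio, V.~Kanade, and P.~Rebeschini, ``Decentralized cooperative stochastic bandits,'' in \emph{Advances in Neural Information Processing Systems}, 2019.

\bibitem{scaman} K.~Scaman, F.~Bach, S.~Bubeck, Y.~T. Lee, and L.~Massouli\'e, ``Optimal algorithms for smooth and strongly convex distributed optimization in networks,'' in \emph{International Conference on Machine Learning}, 2017.

\bibitem{aoml} A.~Afsharrad, P.~Oftadeh, A.~Moradipari, and S.~Lall, ``Cooperative multi-agent constrained stochastic linear bandits,'' arXiv:2410.17382, 2024.

\bibitem{aml} A.~Afsharrad, A.~Moradipari, and S.~Lall, ``Multi-agent stage-wise conservative linear bandits,'' arXiv:2510.00602, 2025.

\end{thebibliography}

\end{document}
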